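\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\vol}{vol}

\title{Exponentially tight bounds on the maximal perimeter of convex equilateral small polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polygons of unit diameter are called small. For large $n=2^s$, the best known convex equilateral small $n$-gons, due to Bingane and Audet, miss Reinhardt's upper bound on the perimeter by about $\pi^4/n^4$. We prove that this gap can be made smaller than $0.92^n$. We also show that, for $s\ge5$, the optimal gap is within absolute constant factors of the square root of the optimal gap among all convex small $n$-gons. It follows that no convex small $2^s$-gon of maximal perimeter is equilateral when $s\ge5$, and that the best known equilateral $32$-gon and $64$-gon are suboptimal.
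\end{abstract}

\section{Introduction}

A polygon is {\em small} when the largest distance between two of its vertices is one, and {\em equilateral} when its sides share a common length. The perimeter $L(\geo{P})$ of a convex small $n$-gon $\geo{P}$ never exceeds
\[
\ub{L}_n:=2n\sin\frac{\pi}{2n},
\]
and we call $\ub{L}_n-L(\geo{P})$ the {\em deficit} of $\geo{P}$. Write $L_n^*$ for the maximal perimeter of a convex small $n$-gon, and $\ell_n^*$ for that of an equilateral one. By the work of Reinhardt~\cite{reinhardt}, Vincze~\cite{vincze}, and Datta~\cite{datta},
\begin{itemize}
\item $\ell_n^*=L_n^*=\ub{L}_n$ if $n$ has an odd factor greater than one;
\item $\ell_n^*\le L_n^*<\ub{L}_n$ if $n$ is a power of $2$.
\end{itemize}

For $n=2^s$, Bingane~\cite{bingane} proved that $\ub{L}_n-L_n^*=O(1/n^8)$. Mulansky and Potschka~\cite{mp} computed polygons with very small deficits for $n\le128$, and Guo and Luo~\cite{gl} recently gave computer-assisted determinations of $L_{16}^*$, $L_{32}^*$, and $L_{64}^*$.

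Less is known in the equilateral case. The largest power of $2$ for which $\ell_n^*$ has been found is $n=8$, settled in 2004 by Audet, Hansen, Messine, and Perron~\cite{ahmp}. In 2008, Mossinghoff~\cite{mossinghoff} obtained equilateral $2^s$-gons with deficit $3\pi^4/n^4+O(1/n^5)$. Bingane and Audet~\cite{ba} then constructed polygons $\geo{A}_n$ with
\[
\ub{L}_n-L(\geo{A}_n)=\frac{\pi^4}{n^4}+O\left(\frac1{n^5}\right),
\]
together with two better polygons $\geo{Z}_{32}$ and $\geo{Z}_{64}$. In 2026, Ayala Hoffmann and Ayala Coppola~\cite{ayala} showed that $\geo{A}_{16}$, $\geo{A}_{32}$, $\geo{A}_{64}$, $\geo{Z}_{32}$, and $\geo{Z}_{64}$ are strict local maximizers. To our knowledge, the bounds of~\cite{ba} have not been improved. Our main result replaces the order $1/n^4$ by an exponentially small quantity.

\begin{theorem}\label{thm:main}
Let $n=2^s$ with $s\ge5$, and let $q:=e^{1/3}\sqrt{(1-e^{-2})/2}=0.9176\ldots$ There is a convex equilateral small $n$-gon $\geo{X}_n$ with
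\[
\ub{L}_n-L(\geo{X}_n)\le\frac{59\,q^n}{n^{3/2}}<0.92^n.
\]
On the other hand, $\ub{L}_n-\ell_n^*\ge n^{-n/4-3/2}$.
\end{theorem}

Our second result determines the cost of the equilateral constraint up to a constant factor.

\begin{theorem}\label{thm:sqrt}
Let $n=2^s$ with $s\ge5$. Then
\[
\frac12\sqrt{\ub{L}_n-L_n^*}\;\le\;\ub{L}_n-\ell_n^*\;\le\;17\sqrt{\ub{L}_n-L_n^*}.
\]
In particular, $\ell_n^*<L_n^*$.
\end{theorem}

The case $n=32$ of Theorem~\ref{thm:sqrt} uses a polygon computed in~\cite{mp,gl}. No other part of either theorem depends on a computer search.

Section~\ref{sec:codes} describes polygons by sign sequences and collects the geometric estimates. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, which also gives an asymptotically exact expression for $\ub{L}_n-\ell_n^*$ as a finite minimum. Section~\ref{sec:sqrt} proves Theorem~\ref{thm:sqrt}, Section~\ref{sec:small} improves the known bounds for $32\le n\le256$, and Section~\ref{sec:conclusion} lists what remains open.

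\section{Perimeters and codes of convex small polygons}\label{sec:codes}

We identify the plane with $\mathbb{C}$, with real inner product $\langle\cdot,\cdot\rangle$. Throughout, $n\ge32$, $h:=\pi/n<0.0982$, and $\zeta:=e^{ih}$. Sums over $j$ run from $0$ to $n-1$.

We use the description of a polygon by its difference body, as in~\cite{mp,gl}. A {\em code} is a vector $\eps\in\{\pm1\}^n$, extended to all indices by $\eps_{j+n}=-\eps_j$. Let $\geo{P}$ be a convex $n$-gon. Sorting the sides of $\geo{P}$ and $-\geo{P}$ by direction gives the boundary of $\geo{P}-\geo{P}$. This is a convex polygon, possibly with flat angles, whose vertices $z_0,\ldots,z_{2n-1}$ are in counterclockwise order and satisfy $z_{j+n}=-z_j$. The diameter of $\geo{P}$ is $\max_j|z_j|$. The sides of $\geo{P}$ are the vectors $\eps_j(z_{j+1}-z_j)$, $0\le j<n$, for some code $\eps$, and so
\begin{equation}\label{eq:closure}
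\sum_j\eps_j(z_{j+1}-z_j)=0.
\end{equation}
Conversely, suppose that a strictly convex $2n$-gon with $z_{j+n}=-z_j$ and a code satisfy~\eqref{eq:closure}. Sorting the vectors $\eps_j(z_{j+1}-z_j)$ by direction gives a convex $n$-gon with that difference body. If all $|z_j|\le1$, a dilation makes this $n$-gon small without decreasing its perimeter.

For $x\in\mathbb{R}^n$, put $\sigma(x):=\sum_jx_j\zeta^j$. To a code we attach two $n$-periodic sequences and a {\em residual} $R$:
\[
w_j:=\eps_j\zeta^j,\qquad u_j:=\tfrac12(\eps_{j-1}-\eps_j)\zeta^j,\qquad R=R(\eps):=\sum_ju_j.
\]
For every $n$-periodic sequence $(y_j)$, summation by parts gives
\begin{equation}\label{eq:parts}
\begin{aligned}
\sum_ju_jy_j&=\frac12\sum_j\eps_j(\zeta^{j+1}y_{j+1}-\zeta^jy_j)\\
&=\frac{e^{ih/2}}2\sum_jw_j\left((y_{j+1}-y_j)\cos\frac h2+i(y_j+y_{j+1})\sin\frac h2\right).
\end{aligned}
\end{equation}
In particular, $|R|=|\sigma(\eps)|\sin(h/2)$. We set
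\[
\tau_n:=\min_\eps|R(\eps)|.
\]

Write the vertices in polar form as
\begin{equation}\label{eq:polar}
z_j=(1-\rho_j)\,\zeta^je^{i\beta_j},\qquad \gamma_j:=h+\beta_{j+1}-\beta_j\in(0,\pi),
\end{equation}
where $\rho_j\ge0$ and $\beta_j\in\mathbb{R}$ are $n$-periodic. Then $\sum_j\gamma_j=\pi$ and
\begin{equation}\label{eq:side}
|z_{j+1}-z_j|^2=(\rho_{j+1}-\rho_j)^2+4(1-\rho_j)(1-\rho_{j+1})\sin^2\frac{\gamma_j}2.
\end{equation}
Define
\[
\varrho:=\sum_j\rho_j,\qquad V:=\sum_j|\gamma_j-h|,\qquad C:=\sum_ju_j(1-\rho_j)e^{i\beta_j}.
\]
By~\eqref{eq:parts}, condition~\eqref{eq:closure} is equivalent to $C=0$. We call $\beta$ {\em centered} if $\max_j\beta_j+\min_j\beta_j=0$. This can always be arranged by a rotation.

\begin{lemma}\label{lem:closure}
If $\beta$ is centered and $\varrho\le1/50$, then $\left|C-R+\sum_j\rho_ju_j\right|\le0.9\,V$.
\end{lemma}
\begin{proof}
The periodic sequence $\beta$ has total variation $V$, so $|\beta_j|\le V/4$. With $y_j=e^{i\beta_j}-1$, the quantity to be bounded is $|\sum_ju_jy_j-\sum_j\rho_ju_jy_j|$. By~\eqref{eq:parts}, the first sum has modulus at most $V/2+\pi V/8$. The second has modulus at most $\varrho V/4$.
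\end{proof}

For a code $\eps$ and $v\in\mathbb{C}$, let
\[
\|v\|_\eps:=\inf\Big\{\sum_j\rho_j:\ \rho_j\ge0,\ \sum_j\rho_ju_j=v\Big\}.
\]
This function is subadditive and positively homogeneous, and $\|v\|_\eps\ge|v|$.

\begin{lemma}\label{lem:gauge}
If $|R|\le10^{-4}$, then $\|v\|_\eps\le2.01|v|$ for all $v$, and the infimum is attained by a vector $\rho(v)$ that depends continuously on $v$.
\end{lemma}
\begin{proof}
Consider a run of $m\le n$ equal consecutive signs, and let $\nu$ be the unit vector in the direction of the sum of the corresponding $w_j$. Over the run, the numbers $\langle w_j,\nu\rangle$ are positive and add up to $\sin(mh/2)/\sin(h/2)$. Over a full period, $\sum_j|\langle w_j,\nu\rangle|\le1/\sin(h/2)$, because this is a projection of a sum of $n$ consecutive powers of $\zeta$. Hence
\[
|R|\ge2\sin(mh/2)-1,
\]
which gives $\cos mh\ge0.499$.

The nonzero $u_j$ are the points $\zeta^k$, $0\le k<2n$, with $\eps_{k-1}=1$ and $\eps_k=-1$. Two consecutive such points on the unit circle are separated by two runs. Their convex hull therefore contains the disk of radius $0.499$ about the origin, and $\|\cdot\|_\eps$ is the gauge of this hull. To obtain $\rho(v)$, write $v$ as a nonnegative combination of the two consecutive points whose cone contains it.
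\end{proof}

The function
\[
\Phi(\alpha):=2\sin\frac h2+(\alpha-h)\cos\frac h2-2\sin\frac\alpha2,\qquad0\le\alpha\le\pi,
\]
satisfies $\Phi(h)=\Phi'(h)=0$ and $\Phi''(\alpha)=\frac12\sin\frac\alpha2$. It is thus convex and nonnegative, and
\begin{equation}\label{eq:Phi}
0.118\,hx^2\le\Phi(h+x)\le0.132\,hx^2\qquad\text{for }|x|\le h/20.
\end{equation}
Whenever $\sum_j\alpha_j=\pi$, we have $\sum_j\Phi(\alpha_j)=\ub{L}_n-\sum_j2\sin(\alpha_j/2)$. The next lemma rests on a splitting of the deficit that is also used in~\cite{gl}.

\begin{lemma}\label{lem:radial}
If a convex small $n$-gon has deficit $d\le h^3/200$, then $\varrho\le2.01\,d/h$.
\end{lemma}
\begin{proof}
Let $t_j$ be the unit vector along $z_{j+1}-z_j$ and let $\alpha_j$ be the exterior angle at $z_j$, so that $\sum_j\alpha_j=\pi$. The perimeter equals $\sum_j\langle z_j,t_{j-1}-t_j\rangle$, which is at most $\sum_j2(1-\rho_j)\sin(\alpha_j/2)$. Therefore
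\[
d\ge\sum_j\Phi(\alpha_j)+\sum_j2\rho_j\sin\frac{\alpha_j}2.
\]
Since $\Phi(h/2)\ge\frac{h^2}{16}\sin\frac h4>h^3/200$, every $\alpha_j$ exceeds $h/2$. It follows that $d\ge2\varrho\sin(h/4)\ge\varrho h/2.01$.
\end{proof}

When the sides are equal, the radii determine the angles, and the deficit is close to $h\varrho$.

\begin{lemma}\label{lem:equi}
Let $(\rho_j)$ be nonnegative and $n$-periodic with $\varrho\le h^2/50$. There is exactly one pair $(t,\beta)$, with $t\in[0.99h,h]$ and $\beta$ centered, for which all sides of the polygon~\eqref{eq:polar} have length $c:=2\sin(t/2)$. This pair is continuous in $\rho$, and the polygon is strictly convex. Moreover, $V\le2.02\,h\varrho$ and
\[
\left(1-h^2-\frac{2\varrho}{h^2}\right)h\varrho\le\ub{L}_n-nc\le(1+h^2)h\varrho.
\]
\end{lemma}
\begin{proof}
Fix $t\in[0.99h,h]$ and write $a=\rho_j$, $b=\rho_{j+1}$. Setting the right side of~\eqref{eq:side} equal to $c^2$ determines a unique $\gamma_j\in(0,\pi)$. It is less than $\pi/2$, continuous in $(t,\rho)$, and strictly increasing in $t$. The equation can be rewritten as
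\[
2(1-a)(1-b)(\cos t-\cos\gamma_j)=c^2(a+b-ab)-(a-b)^2.
\]
Since $c^2ab+(a-b)^2\le(a+b)^2$, the right side lies between $(a+b)(c^2-\varrho)\ge0$ and $(a+b)c^2$. Thus $\gamma_j\ge t$. The left side is at least $2(1-\varrho)(\gamma_j-t)\sin t$. It is at most $2c(\gamma_j-t)$, because $(1-a)(1-b)\sin\gamma_j\le c$ by~\eqref{eq:side}. Summing over $j$, we get
\begin{equation}\label{eq:angles}
\varrho\left(c-\frac\varrho c\right)\le\sum_j(\gamma_j-t)\le\frac{2\varrho\tan(t/2)}{1-\varrho}\le(1+h^2)h\varrho.
\end{equation}

Hence $\sum_j\gamma_j$ is less than $\pi$ at $t=0.99h$ and at least $\pi$ at $t=h$. It equals $\pi$ for exactly one $t$, which is continuous in $\rho$ and determines the centered sequence $\beta$. The polygon winds once around the origin. The projections of $z_{j-1}$ and $z_{j+1}$ on the direction of $z_j$ are at most $\cos(0.99h)<1-h^2/50\le|z_j|$, so the polygon is strictly convex.

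For this $t$, the sum in~\eqref{eq:angles} equals $n(h-t)$. Therefore
\[
V\le\sum_j(\gamma_j-t)+n(h-t)=2n(h-t)\le2.02\,h\varrho,
\]
and $c\ge t-t^3/24\ge h(1-h^2/20)$. The last assertion follows from~\eqref{eq:angles} and
\[
n(h-t)\cos(h/2)\le\ub{L}_n-nc\le n(h-t).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first show that the equilateral deficit is comparable to $h\tau_n$, and then that $\tau_n$ is exponentially small.

\subsection{From codes to equilateral polygons}

\begin{proposition}\label{prop:equi}
Let $n\ge32$.
\begin{itemize}
\item[(a)] If a code satisfies $|R|\le h^2/200$, then some convex equilateral small $n$-gon has deficit at most
\[
\frac{1+h^2}{1-4h}\,h\|R\|_\eps\le3.4\,h|R|.
\]
\item[(b)] If a convex equilateral small $n$-gon has deficit $d\le h^3/200$, then its code satisfies
\[
d\ge0.8\,h|R|\qquad\text{and}\qquad d\ge\frac{1-h^2-5d/h^3}{1+4h}\,h\|R\|_\eps.
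\]
\end{itemize}
\end{proposition}
\begin{proof}
For the polygons of Lemma~\ref{lem:equi}, Lemma~\ref{lem:closure} gives
\begin{equation}\label{eq:error}
C=R-\sum_j\rho_ju_j+\eta,\qquad|\eta|\le1.82\,h\varrho.
\end{equation}
If $|R|\le10^{-4}$, then $\|\pm\eta\|_\eps\le4h\varrho$ by Lemma~\ref{lem:gauge}.

(a) Let $B$ be the compact convex set of all $v$ with $\|v\|_\eps\le\|R\|_\eps/(1-4h)$. For $v\in B$, take $\rho=\rho(v)$ from Lemma~\ref{lem:gauge}. Since $1-4h>0.607$, we have $\varrho=\|v\|_\eps\le h^2/50$. Lemma~\ref{lem:equi} then provides an equilateral $2n$-gon, and the corresponding value $C(v)$ is continuous in $v$. By~\eqref{eq:error},
\[
\|v+C(v)\|_\eps=\|R+\eta\|_\eps\le\|R\|_\eps+4h\|v\|_\eps\le\frac{\|R\|_\eps}{1-4h}.
\]
So $v\mapsto v+C(v)$ maps $B$ into itself, and Brouwer's theorem gives $v\in B$ with $C(v)=0$. The $2n$-gon attached to this $v$ is the difference body of a convex equilateral $n$-gon of diameter at most one. Lemma~\ref{lem:equi} gives the required bound on its perimeter.

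(b) By Lemma~\ref{lem:radial}, $\varrho\le2.01d/h\le h^2/50$. The side length $2\sin(h/2)-d/n$ equals $2\sin(t/2)$ for some $t\in[0.99h,h]$. After a rotation, the difference body is therefore the polygon of Lemma~\ref{lem:equi}, and
\[
d\ge(1-h^2-5d/h^3)h\varrho\ge0.95\,h\varrho.
\]
As $C=0$, equation~\eqref{eq:error} gives $|R|\le1.18\varrho$, which proves the first inequality. In particular $|R|\le10^{-4}$, so~\eqref{eq:error} also gives $\|R\|_\eps\le(1+4h)\varrho$. This proves the second.
\end{proof}

The hypothesis of (a) is met by the classical Prouhet--Thue--Morse code, in which $\eps_j=1$ exactly when the binary digit sum of $j$ is even. For this code and $n=2^s$,
\begin{equation}\label{eq:tm}
|\sigma(\eps)|=\prod_{k=0}^{s-1}\big|1-\zeta^{2^k}\big|=\prod_{k=2}^{s+1}2\sin\frac\pi{2^k}.
\end{equation}
For $n=64$, the product is less than $4\times10^{-4}<h/100$, and every further factor is less than $1/2$. Hence
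\begin{equation}\label{eq:regime}
\tau_n\le h^2/200\qquad\text{for }n=2^s\ge64.
\end{equation}

\subsection{Codes with exponentially small residual}

\begin{proposition}\label{prop:sums}
For $n=2^s\ge32$, some code satisfies $|\sigma(\eps)|\le\sqrt{12n}\,q^n$.
\end{proposition}

Codes are exactly the points of the open cube $(-3,3)^n$ with odd integer coordinates. We find the required point from the exponents of a holomorphic function on the torus $T:=(\mathbb{C}^*)^n$.

The tools come from complex algebraic geometry. Taking the product of the elements of a basis is the idea behind the basis type divisors of Fujita and Odaka~\cite{fo}, and the count of vanishing orders at a point follows Fujita~\cite{fujita}. The use of a basis adapted to two filtrations to single out an invariant center is due to Abban and Zhuang~\cite{az} and Zhuang~\cite{zhuang}. Producing a section from an isolated singularity is the standard last step in work on Fujita's freeness conjecture~\cite{as,kawamata}. Complex methods on $T$ were applied to Ehrhart's volume conjecture on lattice points by Berman and Berndtsson~\cite{bb}. As we recall it, vanishing orders at the identity of $T$ also enter OpenAI's 2026 work on that conjecture.

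We write $\xi=(\xi_0,\ldots,\xi_{n-1})$ for a point of $T$, $\one$ for the identity, and $\mu$ for a Haar measure. A {\em divisor over} $T$ is a prime divisor $E$ on a smooth variety with a proper birational morphism to $T$. Its {\em center} is its image, an irreducible closed proper subvariety of $T$. Its {\em log discrepancy} $A(E)$ is one plus the order of the Jacobian of the morphism along $E$. For a nonzero Laurent polynomial $F$, the {\em log canonical threshold} $\lct_p(F)$ is the supremum of the $t$ such that $|F|^{-2t}$ is integrable near $p$. We use three known facts.

\begin{itemize}
\item[(F1)] If $F(p)=0$, then $\lct_p(F)$ is the minimum of $A(E)/\ord_EF$ over the divisors $E$ whose center contains $p$. It is a positive rational number, at most $n/\ord_pF$. On the nonzero elements of a finite-dimensional space of Laurent polynomials, $\lct_p$ takes finitely many values. See~\cite[Section~1]{mustata}.

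\item[(F2)] Let $\lambda>0$ be rational, and suppose that $A(E)\ge\lambda\ord_EF$ for all divisors $E$ over $T$. If $Z_1$ and $Z_2$ are centers of divisors attaining equality, then so is every irreducible component of $Z_1\cap Z_2$. This is Kawamata's theorem on log canonical centers~\cite[Proposition~1.5]{kawamata}.

\item[(F3)] Let $\varphi$ be plurisubharmonic on $T$, with $i\partial\bar\partial\varphi\ge\omega$ for some K\"ahler form $\omega$. Let $g$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form, with $e^{-\varphi}$ integrable on its support. Then $g=\bar\partial\psi$ for a function $\psi$ with $\int_T|\psi|^2e^{-\varphi}\,d\mu<\infty$. This is the H\"ormander--Demailly theorem~\cite[Chapter~5]{demailly} on the Stein manifold $T$, applied to the $(n,1)$-form $g\wedge\bigwedge_jd\xi_j/\xi_j$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sums}]
Fix $r$ with $\sqrt{12n}\,q^n<r\le\sqrt{6n}$, and let
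\[
Q:=\{x\in[-3,3]^n:|\sigma(x)|\le r\}.
\]
There are finitely many codes, so it suffices to find a code in $Q$ for each such $r$.

\medskip\noindent{\em Step 1: the volume of $Q$.}
Let $x$ be uniformly distributed in $[-3,3]^n$. The mean of $|\sigma(x)|^2$ is $3n$, so $|\sigma(x)|\le\sqrt{6n}$ with probability at least $1/2$. The density of $\sigma(x)$ in the plane is even and, by Pr\'ekopa's theorem, log-concave. It is therefore nonincreasing along rays from the origin. Scaling the disk of radius $\sqrt{6n}$ down to radius $r$ gives
\begin{equation}\label{eq:volume}
\frac{\vol Q}{6^n}\ge\frac{r^2}{12n}>q^{2n}.
\end{equation}

\medskip\noindent{\em Step 2: a basis with large vanishing orders.}
For an integer $k\ge1$, let $W$ be the span of the monomials $\xi^a$ with $a\in kQ\cap\mathbb{Z}^n$, and let $N:=\dim W$. A basis is {\em adapted} to a filtration if each subspace of the filtration is spanned by part of the basis. Choose a basis of $W$ adapted to the order of vanishing at $\one$. Denote the orders of its elements by $o_1,\ldots,o_N$, and their mean by $\bar o$.

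The space $W$ lies in the space $W'$ with basis
\[
\prod_j\xi_j^{-3k}(\xi_j-1)^{b_j},\qquad b\in\{0,1,\ldots,6k\}^n.
\]
The number of $l$ with $o_l\le m$ is the codimension in $W$ of the functions of order greater than $m$. This is at most the corresponding codimension in $W'$, which is the number of $b$ with $\sum_jb_j\le m$. Since this holds for every $m$, Jensen's inequality and summation by parts give
\[
Ne^{-\bar o/(3k)}\le\sum_{l=1}^Ne^{-o_l/(3k)}\le\Big(\sum_{m=0}^{6k}e^{-m/(3k)}\Big)^n.
\]
Divide by $(6k)^n$ and let $k\to\infty$. Then $N/(6k)^n$ tends to $\vol Q/6^n$, and the right side tends to $((1-e^{-2})/2)^n=q^{2n}e^{-2n/3}$. By~\eqref{eq:volume}, we have $\bar o>2kn$ for all large $k$. Fix such a $k$.

Call $F=f_1\cdots f_N$ a {\em basis product} if $f_1,\ldots,f_N$ is a basis of $W$. By (F1), $\lct_{\one}(F)$ has a minimum $\lambda$ over all basis products. It is a positive rational number, and
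\begin{equation}\label{eq:lambda}
\lambda\le\frac n{N\bar o}<\frac1{2kN}.
\end{equation}

\medskip\noindent{\em Step 3: an extremal divisor centered at $\one$.}
Translations of $T$ multiply each monomial by a constant, so they preserve $W$ and permute the basis products. Hence $\lct_p(F)\ge\lambda$ for every basis product $F$ and every $p\in T$. For a divisor $E$ over $T$, put
\[
S(E):=\sum_{m\ge1}\dim\{f\in W:\ord_Ef\ge m\}.
\]
Every basis product satisfies $\ord_EF\le S(E)$, with equality when the basis is adapted to $\ord_E$. By (F1), it follows that
\[
A(E)\ge\lambda S(E)\ge\lambda\ord_EF
\]
for every $E$ and every basis product $F$. Call $E$ {\em extremal} if $A(E)=\lambda S(E)$, and let $\mathcal Z$ be the set of centers of extremal divisors. This set is nonempty because $\lambda$ is attained. It is invariant under every automorphism of the variety $T$ that preserves $W$.

Let $E_1$ and $E_2$ be extremal, with centers $Z_1$ and $Z_2$. Any two filtrations of a finite-dimensional vector space have a common adapted basis. So a single basis product $F$ satisfies both $A(E_1)=\lambda\ord_{E_1}F$ and $A(E_2)=\lambda\ord_{E_2}F$. By (F2), each irreducible component of $Z_1\cap Z_2$ is the center of a divisor $E$ with $A(E)=\lambda\ord_EF$. Such a divisor is extremal, so the component belongs to $\mathcal Z$.

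Consequently, two members of $\mathcal Z$ of the least possible dimension are equal or disjoint. Let $Z$ be one of them, translated so that $\one\in Z$. For $p\in Z$, the translate $p^{-1}Z$ also contains $\one$, so it equals $Z$. Thus $Z$ is a proper closed subgroup of $T$, and the lattice
\[
\Lambda:=\{a\in\mathbb{Z}^n:\xi^a=1\text{ on }Z\}
\]
is nonzero.

Now consider the signed shift $J(a_0,\ldots,a_{n-1}):=(-a_{n-1},a_0,\ldots,a_{n-2})$. Since $\sigma(Ja)=\zeta\sigma(a)$, it preserves $Q$. The group automorphism of $T$ that pulls $\xi^a$ back to $\xi^{Ja}$ therefore preserves $W$. It fixes $\one$, so it maps $Z$ to itself, and $J\Lambda=\Lambda$. The characteristic polynomial of $J$ is $X^n+1$, which is irreducible over $\mathbb{Q}$ because $n$ is a power of $2$. Hence $\Lambda$ has rank $n$ and $Z$ is finite. Being irreducible, $Z$ equals $\{\one\}$.

We may therefore fix a divisor $E$ with center $\{\one\}$ and a basis product $F$ with $A(E)=\lambda\ord_EF$.

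\medskip\noindent{\em Step 4: a holomorphic function of controlled growth.}
Write $y_j:=\log|\xi_j|$ and $H(y):=\max_{x\in Q}x\cdot y$. For $0<\delta<1$, define
\[
\varphi:=(1-\delta)\lambda\log|F|^2+\delta A(E)\log\sum_j|\xi_j-1|^2+\delta\sum_j\log(1+|\xi_j|^2)-\sum_jy_j.
\]
The first two terms are plurisubharmonic, the third is a K\"ahler potential, and the last is pluriharmonic. Thus (F3) applies to $\varphi$.

Each $f\in W$ satisfies $\log|f|\le kH(y)+O(1)$, so the first term is at most $2kN\lambda H(y)+O(1)$. The origin is interior to $Q$, so the sum of the two middle terms is at most $\delta M(1+H(y))$, with $M$ independent of $\delta$. By~\eqref{eq:lambda}, we can fix $\delta$ so that $\theta:=2kN\lambda+\delta M<1$. Then
\begin{equation}\label{eq:growth}
\varphi\le\theta H(y)-\sum_jy_j+O(1)\qquad\text{on }T.
\end{equation}

The function $e^{-\varphi}$ is locally integrable on $T\setminus\{\one\}$, because $(1-\delta)\lambda<\lct_p(F)$ for all $p$. It is not integrable near $\one$. To see this, let $t=0$ be a local equation of $E$ at a general point. Every $\xi_j-1$ vanishes along $E$, so the pullback of $e^{-\varphi}d\mu$ has density at least a positive multiple of
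\[
|t|^{-2(1-\delta)A(E)}\,|t|^{-2\delta A(E)}\,|t|^{2A(E)-2}=|t|^{-2}.
\]

Let $\chi$ be a smooth compactly supported function equal to $1$ near $\one$. By (F3), there is $\psi$ with $\bar\partial\psi=\bar\partial\chi$ and $\int_T|\psi|^2e^{-\varphi}d\mu<\infty$. Near $\one$, the function $\psi$ is holomorphic and $e^{-\varphi}$ is not integrable, so $\psi(\one)=0$. Hence $G:=\chi-\psi$ is holomorphic on $T$ with $G(\one)=1$. By~\eqref{eq:growth} and the compactness of the support of $\chi$,
\[
\int_T|G|^2\exp\Big(\sum_jy_j-\theta H(y)\Big)d\mu<\infty.
\]

\medskip\noindent{\em Step 5: the code.}
Let $\xi^a$ be a monomial with nonzero coefficient in the Laurent series of $G$, and put $\eps_j:=2a_j+1$. Parseval's identity in the arguments of the $\xi_j$ gives
\[
\int_{\mathbb{R}^n}\exp\big(\eps\cdot y-\theta H(y)\big)\,dy<\infty.
\]
If $\eps$ were outside $\theta Q$, the exponent would be positive on a nonempty open cone, and the integral would diverge. So $\eps\in\theta Q\subset Q$. Its coordinates are odd integers of modulus at most $3\theta<3$, and hence $\eps$ is a code.
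\end{proof}

\subsection{The perimeter bounds}

For $n=2^s\ge64$, apply Proposition~\ref{prop:equi}(a) to a code attaining $\tau_n$, as permitted by~\eqref{eq:regime}. By Proposition~\ref{prop:sums}, the resulting polygon $\geo{X}_n$ satisfies
\[
\ub{L}_n-L(\geo{X}_n)\le3.4\,h\tau_n\le1.7\,\frac{\pi^2}{n^2}\sqrt{12n}\,q^n\le\frac{59\,q^n}{n^{3/2}}.
\]
For $n=32$, the right side exceeds $0.02$, so the regular small $32$-gon, whose deficit is below $0.004$, suffices.

The lower bound follows from the usual norm argument. For any code, $\sigma(\eps)$ is a nonzero algebraic integer, since $\zeta$ has degree $n$. By Parseval's identity, the squared moduli of its images under the $n$ embeddings of $\mathbb{Q}(\zeta)$ add up to $n^2$. Two of these images have modulus $|\sigma(\eps)|$. Applying the inequality of arithmetic and geometric means to the others gives
\[
1\le|\sigma(\eps)|^4\left(\frac{n^2}{n-2}\right)^{n-2}\le e^2n^{n-2}|\sigma(\eps)|^4.
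\]
By Proposition~\ref{prop:equi}(b), every convex equilateral small $n$-gon then has deficit at least
\[
\min\left\{\frac{h^3}{200},\ 0.8\,e^{-1/2}\,n^{1/2-n/4}\,h\sin\frac h2\right\}\ge n^{-n/4-3/2}.
\]
Both parts of Theorem~\ref{thm:main} are now established.\qed

\medskip
The same estimates identify the optimal deficit asymptotically.

\begin{corollary}\label{cor:asymptotic}
As $n\to\infty$ through powers of $2$,
\[
\ub{L}_n-\ell_n^*=\left(1+O\left(\frac1n\right)\right)\frac\pi n\,\min_\eps\|R(\eps)\|_\eps.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:gauge} and Proposition~\ref{prop:sums}, a minimizing code has $|R|\le\|R\|_\eps\le2.01\tau_n\le h^2/200$ for large $n$. Proposition~\ref{prop:equi}(a) gives the upper bound. By Theorem~\ref{thm:main}, the optimal deficit $d$ satisfies $d/h^3=O(1/n)$, so Proposition~\ref{prop:equi}(b) gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{sec:sqrt}

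Without the equilateral constraint, the residual can be cancelled by moving the points $z_j$ along the unit circle, and the loss of perimeter is quadratic in $|R|$. Such corrections are computed numerically in~\cite{mp}, and bounds like part (b) below are used in~\cite{gl} for $n=16$, $32$, and $64$. We need estimates that are uniform in $n$ and in the code.

\begin{proposition}\label{prop:general}
Let $n\ge32$.
\begin{itemize}
\item[(a)] If a code satisfies $|R|\le h^2/200$, then some convex small $n$-gon has deficit at most $2h^2|R|^2$.
\item[(b)] If a convex small $n$-gon has deficit $d\le h^6/10^4$, then its code satisfies $h|R|\le5\sqrt d$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Since $\sum_jw_j^2=0$, every $v\in\mathbb{C}$ satisfies
\[
\sum_j\langle v,w_j\rangle w_j=\frac n2v,\qquad\sum_j\langle v,w_j\rangle^2=\frac n2|v|^2.
\]
The second identity implies that $|\sum_jb_jw_j|\le\sqrt{n/2}\,\|b\|_2$ for real vectors $b$.

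For $|v|\le9|R|/n$, put $x_j:=\langle v,w_j-\sigma(\eps)/n\rangle$. Then $\sum_jx_j=0$, $\|x\|_2^2\le n|v|^2/2$, and $|x_j|\le2|v|\le h/20$. Take $\rho=0$, and let $\beta$ be the periodic sequence of mean zero with $\beta_{j+1}-\beta_j=x_j$. The discrete Wirtinger inequality gives $\|\beta\|_2\le\|x\|_2/(2\sin h)$.

Use $|e^{i\beta_j}-1-i\beta_j|\le\beta_j^2/2$ and apply~\eqref{eq:parts} to $y_j=\beta_j$. With $\kappa:=\frac n4ie^{ih/2}\cos\frac h2$, we obtain
\[
|C(v)-R-\kappa v|\le\frac{n|v|}{8\cos(h/2)}+\frac{|\sigma(\eps)|^2|v|}{2n}+\frac{n|v|^2}{16\sin^2h}\le0.126\,n|v|.
\]
The last step uses $|\sigma(\eps)|\le h/99$ and $|v|\le0.0015h^2$. Since $|\kappa|\ge0.249n$,
\[
\left|v-\frac{C(v)}\kappa\right|\le\frac{(1+9\cdot0.126)|R|}{0.249\,n}\le\frac{9|R|}n.
\]
Brouwer's theorem gives a $v$ with $C(v)=0$. The corresponding $2n$-gon is inscribed in the unit circle, so it is strictly convex. By~\eqref{eq:Phi}, the resulting small $n$-gon has deficit
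\[
\sum_j\Phi(h+x_j)\le0.132\,h\,\frac{81|R|^2}{2n}\le2h^2|R|^2.
\]

(b) Lemma~\ref{lem:radial} gives $\varrho\le2.01d/h$. By~\eqref{eq:side}, $|z_{j+1}-z_j|\le2\sin(\gamma_j/2)+\rho_j+\rho_{j+1}$. Therefore
\[
\sum_j\Phi(\gamma_j)\le d+2\varrho\le5d/h<10^{-5}h^3.
\]
By~\eqref{eq:Phi} and the convexity of $\Phi$, this forces $|\gamma_j-h|\le h/20$ for all $j$.

Put $m_j:=\max\{\rho_j,\rho_{j+1}\}$. Then $m_j\le4\sin^2(\gamma_j/2)$, and~\eqref{eq:side} gives the sharper bound
\[
|z_{j+1}-z_j|^2\le m_j^2+4(1-m_j)\sin^2\frac{\gamma_j}2\le4\sin^2\frac{\gamma_j}2.
\]
Hence $\sum_j\Phi(\gamma_j)\le d$. From~\eqref{eq:Phi} and the Cauchy--Schwarz inequality,
\[
V\le\sqrt{\frac{nd}{0.118\,h}}\le\frac{5.2\sqrt d}h.
\]
After centering $\beta$, Lemma~\ref{lem:closure} with $C=0$ yields $h|R|\le h\varrho+0.9hV\le5\sqrt d$.
\end{proof}

There is a convex small $32$-gon with deficit at most $1.35\times10^{-13}$; see~\cite[Table~3]{mp} and~\cite[Theorem~2.2 and Table~1]{gl}. This is less than $h^6/10^4$, so Proposition~\ref{prop:general}(b) gives $\tau_{32}<1.9\times10^{-5}<h^2/200$. Thus~\eqref{eq:regime} holds for all $n=2^s\ge32$.

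Proposition~\ref{prop:equi} now gives
\begin{equation}\label{eq:twosided}
0.8\,h\tau_n\le\ub{L}_n-\ell_n^*\le3.4\,h\tau_n,
\end{equation}
since a polygon not covered by its part (b) has deficit greater than $h^3/200\ge h\tau_n$. Next, Proposition~\ref{prop:general}(a) gives $\ub{L}_n-L_n^*\le2h^2\tau_n^2<h^6/10^4$. Its part (b) therefore applies to all polygons with perimeter close enough to $L_n^*$, and
\[
\frac{h\tau_n}5\le\sqrt{\ub{L}_n-L_n^*}\le\sqrt2\,h\tau_n.
\]
Together with~\eqref{eq:twosided}, this proves the two inequalities of Theorem~\ref{thm:sqrt}. Finally, $0<\ub{L}_n-L_n^*<1/4$, so the first of them implies $\ub{L}_n-\ell_n^*>\ub{L}_n-L_n^*$.\qed

\section{Improved polygons with 32 to 256 sides}\label{sec:small}

\begin{proposition}
The polygons $\geo{Z}_{32}$ and $\geo{Z}_{64}$ of Bingane and Audet are not optimal among convex equilateral small polygons.
\end{proposition}
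\begin{proof}
By~\cite{mp,gl}, $\ub{L}_{32}-L_{32}^*\le1.35\times10^{-13}$ and $\ub{L}_{64}-L_{64}^*\le2.84\times10^{-23}$. Theorem~\ref{thm:sqrt} gives
\[
\ub{L}_{32}-\ell_{32}^*<6.3\times10^{-6},\qquad\ub{L}_{64}-\ell_{64}^*<9.1\times10^{-11}.
\]
The deficits of $\geo{Z}_{32}$ and $\geo{Z}_{64}$ exceed $1.09\times10^{-5}$ and $2.03\times10^{-6}$, respectively~\cite{ba}.
\end{proof}

Table~\ref{table:deficits} compares our bounds with the best polygons of~\cite{ba}. Its third column needs no computer search: it comes from~\eqref{eq:tm} and~\eqref{eq:twosided} for $n=64$ and $128$, and from Theorem~\ref{thm:main} for $n=256$. In the last column, the entry for $n=128$ relies on the deficit $1.816\times10^{-38}$ computed in high precision in~\cite{mp}.

\begin{table}[h]
\centering
\footnotesize
\caption{Upper bounds on $\ub{L}_n-\ell_n^*$}\label{table:deficits}
\begin{tabular}{@{}rlll@{}}
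\toprule
$n$ & Best deficit in~\cite{ba} & Without computer search & Theorem~\ref{thm:sqrt} with~\cite{mp,gl}\\
\midrule
32 & $1.09\ldots\times10^{-5}$ & -- & $6.3\times10^{-6}$\\
64 & $2.03\ldots\times10^{-6}$ & $1.7\times10^{-6}$ & $9.1\times10^{-11}$\\
128 & $3.54\ldots\times10^{-7}$ & $1.1\times10^{-8}$ & $2.3\times10^{-18}$\\
256 & $2.2\ldots\times10^{-8}$ & $4.1\times10^{-12}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For $n=2^s$ with $s\ge5$, the maximal perimeter of a convex equilateral small $n$-gon lies within $0.92^n$ of Reinhardt's bound. The gap has the order of the square root of the gap in the unrestricted problem, and Corollary~\ref{cor:asymptotic} reduces its asymptotic value to a minimum over codes.

Three questions remain open. The exponents in the two bounds of Theorem~\ref{thm:main} differ by a factor of order $\log n$. Proposition~\ref{prop:sums} shows that good codes exist but gives no efficient way to find them. Finally, our estimates do not decide whether $\geo{A}_{16}$ is optimal.

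\end{document}
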